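# An $O(\log k\log\log k)$-Approximation for τ-Ratio Fair $k$-Means, and Sublogarithmic $L_p$ Ratios for Every Fixed $p>1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study τ-ratio fair clustering, in which each of $k$ clusters must receive a prescribed share of every protected group. The groups are disjoint, their number is unrestricted, the metric is arbitrary, and centers may coincide. For every fixed $p\ge1$ we give a randomized polynomial-time algorithm whose output is always exactly fair. Its expected $L_p$ cost is within a factor $O\big((\log k)^{\max\{1/p,1/2\}}(\log\log k)^{1/p}\big)$ of the optimum, with a constant depending only on $p$. This replaces the factor $2^{k-1}(\alpha+2)$ of Gupta et al. and is $o(\log k)$ whenever $p>1$. For the sum of squared distances, the ratio is $O(\log k\log\log k)$. For $p=\infty$, with centers at data points, we obtain ratio 5.

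## KEYWORDS

Clustering; Fairness; Approximation Algorithms; Dependent Rounding

## 1 INTRODUCTION

Clusters often decide how people are treated. An employer who divides its staff among $k$ offices may want short commutes, and may also want every office to receive a fair share of every demographic group. Chierichetti et al. [6] and Bera et al. [3] express such requirements through the proportions inside a cluster, which leaves cluster sizes free. Gupta, Ghalme, Krishnan and Jain [11] instead require each of the $k$ clusters to contain a fraction $\tau_a$ of each group $a$. They state a $2^{k-1}(\alpha+2)$-approximation for this τ-ratio fairness, where $\alpha$ is the ratio of an unconstrained clustering algorithm. We know of no better published polynomial-time guarantee for the general problem.

Methods for related constraints have two limitations. First, several take time exponential in $k$ [2, 9] or in the number of groups [7]. Second, tree embeddings suit $k$-median but lose much more on higher powers of distances. The closest work is by Vakilian [18], on pairwise fairness with any number of groups. He embeds the shortest-path metric of $d^p$ into a tree and keeps one integer per subtree. This gives $O(\log k)$ for $k$-median, but $O(k\log k)$ for $k$-means.

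We also use this shortest-path metric, but avoid the polynomial loss for τ-ratio fairness. A long move of one point is replaced by short moves of many points, which is cheap if the net flow on each edge is small (Lemma 3). The main new step shows that a single rounding of the centers lets every group restore its quotas by a flow of *mean zero* (Lemma 7). Flows from different scales then cancel, and we obtain a sublogarithmic $L_p$ ratio for every fixed $p>1$. For $p=1$ our bound is $O(\log k\log\log k)$, and there we claim no advantage over tree embeddings.

We use several known tools: filtering [5], cut inequalities modeled on those of Li [14], petal decompositions [1], and pivotal rounding [8, 17]. Lemma 3 is a discrete relative of the comparison between Wasserstein and negative Sobolev distances [15]. The case $p=\infty$ adapts the tree of Khuller and Sussmann [13]. Rösner and Schmidt [16] treated that objective with group quotas when fewer than $k$ clusters are allowed.

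## 2 THE MODEL

Let $X$ be a finite set of points with metric $d$, partitioned into groups $X_1,\dots,X_m$. As in the full version of [11], group $a$ has quota $q_a=\lfloor\tau_a|X_a|\rfloor$, where $0\le\tau_a\le1/k$. Any nonnegative integer quotas with $kq_a\le|X_a|$ would do. Put $Q=\sum_aq_a$. Statements indexed by $a$ concern only groups with $q_a>0$.

A clustering is a partition $C_1,\dots,C_k$ of $X$ with centers $c_1,\dots,c_k\in X$, not necessarily distinct. It is *fair* if $|C_i\cap X_a|\ge q_a$ for all $i$ and $a$. Its cost is
$$L_p=\Big(\sum_i\sum_{j\in C_i}d(j,c_i)^p\Big)^{1/p},$$
and $\mathrm{OPT}_p$ is the least cost of a fair clustering. If centers may lie anywhere in an ambient space such as $\mathbb R^d$, our $L_p$ ratios at most double. This is because moving a center to its nearest data point at most doubles each distance.

We write $\ell=d^p$ and $\lambda=\log_2(4k)$. Hidden constants depend only on $p$. For a vector $u$, let $u(S)=\sum_{v\in S}u_v$, and let $|u|$ be its $\ell_1$ norm. The unit vector at $v$ is $\mathbf 1_v$. For nonnegative vectors of equal mass, $W(\mu,\mu')$ is the least cost of transporting $\mu$ to $\mu'$ under $\ell$. Recall that $W^{1/p}$ satisfies the triangle inequality.

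**Lemma 1.** *Let $Y$ be a nonnegative integer vector on $X$ of total $k$. Suppose each group $a$ has a fractional assignment of $\ell$-cost $K_a$ that gives mass $q_aY_v$ to each $v$ and uses each point at most once. Then we can find in polynomial time a fair clustering with*
$$L_p^p\le\sum_aK_a+\sum_jd(j,\operatorname{supp}Y)^p.$$
*If these assignments use only distances at most $R$, and all $d(j,\operatorname{supp}Y)\le R$, we can instead achieve $L_\infty\le R$.*

*Proof.* Compute an integral minimum-cost flow for each group, using only distances at most $R$ in the second case. Divide the $q_aY_v$ points at $v$ equally among $Y_v$ centers placed there. Send all remaining points to their nearest centers. ∎

The next function is the expected shortage when a demand $t$ is rounded without bias against a supply $c$. With $\varphi=t-\lfloor t\rfloor$, put
$$h(t,c)=(1-\varphi)(\lfloor t\rfloor-c)^++\varphi(\lfloor t\rfloor+1-c)^+.$$

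**Lemma 2.** *We have $h(t,c)=\max\{0,\ t-c,\ (\lfloor c\rfloor+1-c)(t-\lfloor c\rfloor)\}$. The function $h$ is 1-Lipschitz in each argument and subadditive in $(t,c)$. If $c\ge t$, then $h(t,c)=\varphi\,(1-\varphi-(c-t))^+$.*

*Proof.* Only subadditivity is not immediate from the definition. Let $\xi,\xi'$ be unbiased roundings of $t,t'$ to adjacent integers. Convexity in the first argument gives
$$h(t+t',c+c')\le\mathbb E(\xi+\xi'-c-c')^+\le h(t,c)+h(t',c').\qquad∎$$

For a rooted tree and a vector $u$ of sum zero, let $f_e(u)$ be the sum of $u$ over the vertices below the edge $e$.

**Lemma 3.** *Let $T$ be a rooted tree on a subset of $X$. Let $\mu,\mu'\ge0$ be vectors of equal mass on its vertices, both at least 1 at every vertex of degree at least two. With $f_e=f_e(\mu-\mu')$,*
$$W(\mu,\mu')\le3^{p-1}\sum_{e\in T}\ell_e\big(|f_e|+|f_e|^p\big).$$

*Proof.* Decompose the flow into weighted paths from $(\mu-\mu')^+$ to $(\mu'-\mu)^+$, with total weight $|f_e|$ through $e$. Put $r_e=1/\max\{1,|f_e|\}$.

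For each path, lay consecutive half-open intervals of lengths $r_e$ on the real line, starting at a uniform point of $[0,1)$. Mark an edge if its interval contains an integer, which has probability $r_e$. Cut the path at the lower endpoint of each marked edge, if that endpoint is interior to the path.

A marked edge is first or last in its piece, and consecutive unmarked edges have total $r_e$ less than 1. So every piece has $\sum r_e\le3$. By Hölder's inequality, the $p$-th power of the distance between its ends is at most $3^{p-1}\sum\ell_er_e^{1-p}$, summed over the piece.

Move the weight of each path from the start to the end of each of its pieces, and average over the offsets. The expected weight cut at a vertex $v$ with parent edge $e$ is at most $|f_e|r_e\le1$. It is zero at the root and at vertices of degree one. It can therefore be supplied by the mass $\min\{\mu_v,\mu'_v\}$, the rest of which stays in place. This is a transport plan of the stated cost. ∎

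We use the following result of Abraham and Neiman [1]. Given a connected graph with $N$ vertices, edge set $E$ and positive lengths, their polynomial-time petal decomposition produces a spanning tree. Its recursion also produces a laminar family of clusters, each inducing a subtree. Let $P_e$ be the smallest cluster containing both ends of $e$, and let $\operatorname{diam}$ denote diameter in the tree. Then
$$\sum_{e\in E}\operatorname{diam}(P_e)/\ell_e=O(|E|\log N\log\log N).\tag{1}$$
This is the form in which they prove their stretch bound. Each edge is charged a constant times the radius of the cluster in which it is cut, and each cluster's tree has radius within a constant factor of that radius.

**Lemma 4.** *Let $H$ be a connected graph on a set $V$ of at most $2k$ vertices, with lengths $\ell_e>0$ and weights $w_e\ge0$. In polynomial time we can find a spanning tree $T$ and a laminar family $\mathcal L$ of* cells, *including $V$ and all singletons, such that:*

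1. *every cell induces a subtree of $T$;*
2. *$\lfloor\log_2\operatorname{diam}\rfloor$ strictly increases along every chain of non-singleton cells;*
3. *writing $S^\uparrow$ for the parent of $S$ and $\delta(S)$ for its cut in $H$,*
$$\sum_{S\in\mathcal L,\,S\ne V}\operatorname{diam}(S^\uparrow)\,w(\delta(S))=O(\lambda\log\lambda)\sum_ew_e\ell_e.$$

*Proof.* Let $w^*=\sum_ew_e\ell_e$. Replace $e$ by $1+\lfloor k^2w_e\ell_e/w^*\rfloor$ parallel paths, or by one path if $w^*=0$. Each path has two edges of length $\ell_e/2$. Apply (1) to this graph, which has $O(k^2)$ edges.

Keep $e$ in $T$ if both halves of one of its paths are chosen, and intersect the clusters with $V$. The smallest clusters containing the two halves of a path are nested, and the larger one contains both ends of $e$. Hence $\sum_ew_e\operatorname{diam}(P_e)=O(\lambda\log\lambda)w^*$.

Among nested clusters with the same value of $\lfloor\log_2\operatorname{diam}\rfloor$, keep only the largest. This at most doubles each $\operatorname{diam}(P_e)$ and gives part 2. The cells $S$ with $e\in\delta(S)$ form two chains below $P_e$, so a geometric sum gives part 3. ∎

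## 3 PROPOSED ALGORITHM: FPR

Algorithm 1, **F**air **P**ivotal **R**ounding (FPR), chooses fractional centers, rounds them with Algorithm 2, and then assigns the points. Its guarantee is our main result.

**Theorem 1.** *Fix $1\le p<\infty$. For all $k$, $m$ and $\boldsymbol\tau$, FPR runs in polynomial time, always returns a fair clustering, and satisfies*
$$\mathbb E\,L_p^p=O\big(\lambda^{\max\{1,p/2\}}\log\lambda\big)\,\mathrm{OPT}_p^p.$$
*By Jensen's inequality, $\mathbb E\,L_p=O\big(\lambda^{\max\{1/p,1/2\}}(\log\lambda)^{1/p}\big)\mathrm{OPT}_p$.*

A separate and simpler rounding handles $k$-center.

**Proposition 1.** *For all $k$, $m$ and $\boldsymbol\tau$, a fair clustering with $L_\infty\le5\,\mathrm{OPT}_\infty$ can be found in deterministic polynomial time.*

Let $z_i$ count the centers at $i$, and let $x_{ij}$ indicate that $j$ is assigned to a center at $i$. Write $x(I,J)=\sum_{i\in I,j\in J}x_{ij}$. For a budget $Z$, consider the constraints
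$$z(X)=k,\quad\sum_ix_{ij}=1,\quad0\le x_{ij}\le z_i,\quad x(i,X_a)\ge q_az_i,\quad\sum_{i,j}x_{ij}\ell(i,j)\le Z,\tag{2}$$
$$x(I,X_a\setminus I)\ge q_a\,h\big(z(I),|I\cap X_a|/q_a\big)\qquad(I\subseteq X).\tag{3}$$
Every fair clustering with $L_p^p\le Z$ satisfies both. For (3), note that $z(I)$ is then an integer, and that the centers in $I$ need $q_az(I)$ points of $X_a$. By Lemma 2, each constraint (3) consists of three linear inequalities.

The next lemma compresses a fractional solution to a few *sites*.

**Lemma 5.** *Given $(x,z)$ satisfying (2), we can compute in polynomial time:*

- *a set $V\subseteq X$ of at most $2k$ sites and a map $\pi:X\to V$;*
- *vectors $y\ge0$ and $\mu_a\ge y$ on $V$, with $y(V)=k$;*
- *a connected graph $H$ on $V$, with lengths $\ell_e>0$ and weights $w_e\ge0$.*

*Put $V^+=\{v:y_v\ge1\}$, $N_v=|\pi^{-1}v|$ and $\nu_a(v)=|X_a\cap\pi^{-1}v|/q_a$. Every site outside $V^+$ has degree one in $H$, and*
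$$\sum_j\ell(j,\pi j)+\sum_vN_v(1-y_v)^+d(v,V^+)^p+\sum_aq_aW(\nu_a,\mu_a)+\sum_ew_e\ell_e=O(Z).\tag{4}$$
*If (3) holds for $I=\pi^{-1}S$ and all groups, then*
$$\sum_aq_a\,h(y(S),\mu_a(S))\le2w(\delta(S)).\tag{5}$$

**Algorithm 1: FPR**

1. Find $Z\le2\,\mathrm{OPT}_p^p$ and a solution of (2) that satisfies (3) for all $I=\pi^{-1}S$ with $S\in\mathcal L$. Here $\pi,y,H,w$ come from Lemma 5, and $T,\mathcal L$ from Lemma 4.
2. Obtain $Y$ from Algorithm 2.
3. Assign the points by minimum-cost flow, as in Lemma 1.

A *pivot* takes two sites with fractional $y$-values and moves mass from one to the other until one of them is integral. The direction is random, with probabilities chosen to preserve expectations. Let $\|t\|$ be the distance from $t$ to the nearest integer.

Algorithm 2 maintains a partition of $V$ into *blocks*, initially singletons, each with at most one fractional site. To *merge* several blocks, divide their fractional sites into those with fractional part at most $1/2$ and the rest. Pivot within each class until it has at most one fractional site. If two fractional sites remain, pivot on them. Then replace the blocks by their union.

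**Algorithm 2: PivotalRounding**

Root $T$ and fix a depth-first preorder. Process the non-singleton cells $P$ one at a time, children before parents:

1. Order the children of $P$ by the preorder positions of their top vertices.
2. Cut this sequence into consecutive *batches*, closing a batch as soon as its sum of $\|y(S)\|$ reaches 1. The last batch may have a smaller sum.
3. Merge each batch. These merges have *height* 0.
4. Merge the batches along a balanced binary tree. A range of $n\ge2$ batches is formed from its first $\lceil n/2\rceil$ and last $\lfloor n/2\rfloor$ batches, by a merge of height $\lceil\log_2n\rceil$.

Return the final vector $Y$.

Each coordinate of $y$ evolves as a martingale between its initial floor and ceiling. The total stays $k$, so $Y$ is integral.

**Convergence.** For step 1, try $Z=0$ and then $Z=2^t\ell_{\min}$ for $t=0,1,\dots$, where $\ell_{\min}$ is the least positive value of $\ell$. For each $Z$, run the ellipsoid method on (2) and (3). At a queried point, check (2), construct $\mathcal L$, and check the polynomially many required cases of (3). Either accept the point or return a violated inequality.

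Each run ends in polynomial time with an accepted point or a proof of infeasibility. The latter is impossible once $Z\ge\mathrm{OPT}_p^p$, so the first accepted budget is at most $2\,\mathrm{OPT}_p^p$. Irrational powers and roots may be replaced by rational upper bounds within a constant factor, which affects only hidden constants.

## 4 THEORETICAL RESULTS

### 4.1 Choosing the sites

*Proof of Lemma 5.* Put $\gamma_j=(\sum_ix_{ij}\ell(i,j))^{1/p}$. Scan the points by increasing $\gamma_j$, and make $j$ a site unless an earlier site lies within $4\gamma_j$. Let $\pi$ map each point to a nearest site, so that $d(j,\pi j)\le4\gamma_j$. Put $\bar y_v=z(\pi^{-1}v)$.

Every point within $2\gamma_v$ of a site $v$ is mapped to $v$. Markov's inequality and $x_{iv}\le z_i$ give $\bar y_v\ge1/2$, so $|V|\le2k$. Since $d(j,\pi i)\le2d(i,j)+4\gamma_j$,
$$\sum_j\ell(j,\pi j)+\sum_{i,j}x_{ij}\big(\ell(j,\pi i)+\ell(\pi i,\pi j)\big)=O(Z).\tag{6}$$
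If $|V|=1$, take $y=\bar y$ and $\mu_a=\nu_a$, and we are done.

Otherwise, let $\rho_v$ be the distance from $v$ to its nearest other site, and put $\varepsilon_v=(1-\bar y_v)^+\le1/2$. Any point $j$ sends at least $\varepsilon_v$ of its assignment outside $\pi^{-1}v$, and hence to locations at least $\rho_v/2$ from $v$. Therefore
$$\varepsilon_v\rho_v^p=O\big(\gamma_j^p+\ell(j,v)\big).$$
Multiply this by $\mathbb I(\pi j=v)+x(\pi^{-1}v,j)$ and sum over $j$ and $v$. For fixed $v$ the multipliers total at least $N_v+Q/2$. By (6),
$$\sum_v(N_v+Q)\,\varepsilon_v\rho_v^p=O(Z).\tag{7}$$

Call $\lfloor\log_2\rho_v\rfloor$ the *rank* of $v$. Consider the pairs consisting of a site and its nearest other site, in which both have $\bar y<1$ and the same rank. Choose a maximal matching of such pairs. In each matched pair, the site $v$ with larger $N_v$ takes mass $\varepsilon_v$ from the other, with ties broken arbitrarily. Call the resulting vector $y$.

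We claim that a site $v$ of rank $r$ has $d(v,V^+)\le2^{r+3}\le8\rho_v$. Use induction on $r$. Suppose $v\notin V^+$, so that $\bar y_v<1$. Let $u$ be its nearest other site, so that $\rho_u\le\rho_v<2^{r+1}$.

- If $\bar y_u\ge1$, then $u\in V^+$.
- If $u$ has smaller rank, then $d(v,V^+)\le2^{r+1}+2^{r+2}$.
- Otherwise $u$ or $v$ is matched, and $d(v,V^+)\le2^{r+2}$.

This proves the claim. A donor has no larger $N$ than its recipient, and less than twice its $\rho$. So (7) bounds the second sum in (4). It also shows that $Q$ times the cost of the transfers is $O(Z)$.

Set
$$\mu_a(v)=x(\pi^{-1}v,X_a)/q_a+y_v-\bar y_v\ \ge\ y_v.$$
We can transport $\nu_a$ to $\mu_a$ by following $x$ and then the transfers. With (6), this bounds the third sum in (4).

Let $H$ be complete on $V^+$, and attach every other site $v$ to a nearest site $v^+\in V^+$. For $v\in V^+$ put $v^+=v$. Give each pair of sites the weight
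$$w_0(u,v)=x(\pi^{-1}u,\pi^{-1}v)+x(\pi^{-1}v,\pi^{-1}u)+Q\cdot(\text{mass transferred between }u\text{ and }v).$$
Route this weight along $u,u^+,v^+,v$, and let $w$ be the total load on the edges. By the claim, the route has $\ell$-length $O(\ell(u,v))$. Thus $\sum_ew_e\ell_e=O(Z)$, which completes (4). Moreover, $w(\delta(S))$ is at least the total $w_0$-weight of the pairs separated by $S$.

Finally, let $I=\pi^{-1}S$, and let $t$ be the mass transferred across the boundary of $S$. Then $|y(S)-\bar y(S)|\le t$, and
$$q_a|\mu_a(S)-\nu_a(S)|\le x(I,X_a\setminus I)+x(X\setminus I,X_a\cap I)+q_at.$$
By (3) and the Lipschitz property of $h$, the left side of (5) is at most $2x(I,X\setminus I)+x(X\setminus I,I)+2Qt\le2w(\delta(S))$. ∎

### 4.2 Structure of the merges

Fix one group, and write $\mu=\mu_a$ for its *supply*. Using the initial vectors, define for $U\subseteq V$
$$\varphi_U=y(U)-\lfloor y(U)\rfloor,\qquad b_U=1-\varphi_U,\qquad\sigma_U=\mu(U)-y(U),$$
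$$h_U=h(y(U),\mu(U))=\varphi_U(b_U-\sigma_U)^+.$$
We will charge this group's cost to
$$\Gamma=\sum_{S\in\mathcal L,\,S\ne V}\operatorname{diam}(S^\uparrow)\,h_S.$$
For a merge $M$, let $h_M$ be the sum of $h_U$ over its input blocks. A set *straddles* a tree edge if it has sites on both sides of it. A merge straddles an edge if its output does.

**Lemma 6.** *(a) For any cell $P$, height $r$ and tree edge $e$, at most three merges of height $r$ in $P$ straddle $e$. At any time, at most three current blocks straddle $e$.*

*(b) The merges of height $r$ in $P$ satisfy $\sum_Mh_M\le2^{4-r}\sum_{S:S^\uparrow=P}h_S$.*

*Proof.* (a) In both statements the sets are disjoint, and each is a cell or a union of consecutive children of one fixed cell $P$. At most one of them contains both ends of $e$, and any cell that straddles $e$ contains both ends.

Every other straddling set therefore contains a child of $P$ lying below $e$ and a child not lying below $e$. The children lying below $e$ form an interval in our order. At most two disjoint ranges cross the ends of this interval.

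(b) The case $r=0$ is immediate. For $r\ge1$, the inputs are disjoint, and each input $U$ consists of $n\ge2^{r-2}$ batches. Let $h^*$ be the sum of $h_S$ over the children $S$ of $P$ inside $U$. Lemma 2 gives $h_U\le\min\{1/4,h^*\}$.

Suppose $h_U>0$, so that $\sigma_U<1$. The children in $U$ with $\sigma_S\ge b_S/2$ have $\sum\|y(S)\|\le2\sigma_U<2$. Every other child has $h_S\ge\varphi_Sb_S/2\ge\|y(S)\|/4$. All but one batch have $\sum\|y(S)\|\ge1$, so $n\le3+4h^*$.

It follows that $nh_U\le3h^*+h^*$, and hence $h_U\le2^{4-r}h^*$. Sum over the inputs. ∎

### 4.3 Moving the supply without bias

For the analysis only, we let $\mu$ evolve along with $y$. Mass moves only inside blocks, so a current block $U$ always has its initial totals. We maintain $\mu\ge y$.

For each current block $U$ with a fractional site $v$, we also maintain a *reserve* $\beta_U\ge0$, supported on $U$, with
$$b_U\beta_U\le\mu-y,\qquad|\beta_U|=\min\{1,\sigma_U/b_U\}.\tag{8}$$
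It records where $v$ obtains supply when $y_v$ rises. Put
$$\kappa_U=1-|\beta_U|,\qquad B_U=|\beta_U|\mathbf 1_v-\beta_U.$$
Then $h_U=\varphi_Ub_U\kappa_U$ and $|f_e(B_U)|\le1$. For blocks without a fractional site put $B_U=0$. Initially all blocks are singletons, so (8) can be met and every $B_U$ is zero.

Consider a merge $M$ in the cell $P$, with output $U$. Index its fractional inputs by $i$. Let $v_i$ be their fractional sites, and let $\Delta_i$ be the change in $y_{v_i}$. Primes denote values after the merge. If some $v_i$ stays fractional, we call it the *survivor* and denote its index by $*$. Terms involving $*$ are zero when there is no survivor.

**Lemma 7.** *We can update the supply and the reserves so that $\mu'\ge y'$, (8) holds, and*
$$\mu'-\mu=\sum_i\Delta_iB_i+\eta_M,\tag{9}$$
*where $\eta_M$ is supported on $U$, has sum zero, and has mean zero given the past. Moreover, put*
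$$\zeta_{M,e}=|f_e(\eta_M)|+\varphi_Ub_U|f_e(B_U-B_*)|.$$
*There is a random variable $\zeta_M\le6$ with $\mathbb E\zeta_M\le5h_M$ such that*
$$\zeta_{M,e}\le\zeta_M,\qquad\sum_e\ell_e\zeta_{M,e}\le\zeta_M\operatorname{diam}(P).$$

*Proof.* All expectations are conditional on the past. We have $\sum_i\Delta_i=0$, $\mathbb E\Delta_i=0$ and $\Delta_i\in[-\varphi_i,b_i]$. By convexity, $\mathbb E|\Delta_i|\le2\varphi_ib_i$.

The inputs satisfy $\sum_i\|y_{v_i}\|\le3/2$. The pivots within the two classes therefore change $y$ by at most 3 in norm, and the last pivot changes it by at most 2. Put
$$K=\sum_i\kappa_i|\Delta_i|,\qquad G=\sum_i\kappa_i\Delta_i.$$
Then $K\le5$, $\mathbb EK\le2h_M$ and $\mathbb EG^+=\mathbb EG^-\le h_M$.

*Updating the supply.* Let $s$ be the restriction of $\mu-y-\sum_i\Delta_i\beta_i$ to $U$. The reserves have disjoint supports, so (8) gives
$$s\ge\sum_i(b_i-\Delta_i)\beta_i\ge0,\qquad|s|=\sigma_U+G.$$
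In particular $G^+\le|s|$. Let $u=(G^+/|s|)\,s$ and $\omega=\mathbb Eu/\mathbb EG^+$, reading $0/0$ as zero. On $U$, set
$$\mu'=y'+s-u+G^-\omega.$$
Thus a net shortage is taken from the spare supply, and a net surplus is returned to the places from which shortages are taken on average.

Clearly $\mu'\ge y'$. Equation (9) holds with
$$\eta_M=\sum_i\kappa_i\Delta_i\mathbf 1_{v_i}-u+G^-\omega.$$
This vector has sum zero, mean zero, and norm at most $K+|G|\le2K$.

*Updating the reserve.* If there is a survivor, then $b_U=b_*-\Delta_*$, so $\mu'-y'\ge b_U\beta_*-u$. Take the coordinatewise minimum of $b_U\beta_*$ and $\mu'-y'$. This removes mass at most $G^+$ from $b_U\beta_*$, and leaves mass at most $\min\{b_U,\sigma_U\}$.

Increase it on $U$, staying below $\mu'-y'$, until its mass equals $\min\{b_U,\sigma_U\}$. This adds mass at most $b_U\kappa_*+G^+$. Call the result $b_U\beta_U$. Then (8) holds, and
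$$J:=\varphi_Ub_U|\beta_U-\beta_*|\le2G^++\sum_i\kappa_i(\varphi_i+\Delta_i)(b_i-\Delta_i).$$
Since
$$\mathbb E(\varphi_i+\Delta_i)(b_i-\Delta_i)=\varphi_ib_i-\mathbb E\Delta_i^2,\tag{10}$$
we have $\mathbb EJ\le3h_M$. Also $J\le1/2$.

Take $\zeta_M=K+J$. The vector $\eta_M$ moves mass at most $K$ inside $P$, and $\varphi_Ub_U(B_U-B_*)$ moves mass at most $J$ inside $P$. This gives the last two bounds. ∎

### 4.4 Moments of the net flow

Let $\hat\mu\ge Y$ be the final supply, and let $F_e=f_e(\hat\mu-\mu_a)$.

**Lemma 8.** $\displaystyle\sum_{e\in T}\ell_e\,\mathbb E\big(|F_e|+|F_e|^p\big)=O\big(\lambda^{\max\{0,\,p/2-1\}}\,\Gamma\big).$

*Proof.* Put $A_e=\sum_M\zeta_{M,e}$. For each fixed integer $n\ge1$, we prove
$$\mathbb E|F_e|\le2\,\mathbb EA_e,\qquad\mathbb EF_e^{2n}=O\big(\mathbb E(A_e+A_e^n)\big),\qquad\sum_e\ell_e\,\mathbb EA_e^n=O(\lambda^{n-1}\Gamma).\tag{11}$$
These bounds suffice. For $p\le2$, use $|F|^p\le|F|+F^2$. For $p>2$, take $n=\lceil p/2\rceil$ and compare $|F|$ with $\sqrt\lambda$ to get
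$$|F|^p\le\lambda^{p/2-1}F^2+\lambda^{p/2-n}F^{2n}.$$

*First bound.* Consider the vector $\mu+\sum_U(Y_v-y_v)B_U$, where the sum is over current blocks $U$ with a fractional site $v$. It starts at $\mu_a$ and ends at $\hat\mu$. By (9), a merge changes it by
$$\eta_M+(Y_{v_*}-y'_{v_*})(B_U-B_*).$$
Given the history through this merge, $Y_{v_*}$ is an unbiased rounding of $y'_{v_*}$. So $|Y_{v_*}-y'_{v_*}|$ has conditional mean $2\varphi_Ub_U$. Apply $f_e$, take absolute values and expectations, and sum over the merges.

*Second bound.* Number the merges in time order, and put
$$\chi_M=\sum_i\Delta_i^2|f_e(B_i)|,\qquad D_M=\sum_{M'\le M}\chi_{M'}.$$
Let $D$ be the final value of $D_M$. The inputs of a batch are disjoint subtrees, and every other merge has two inputs. So at most two of the values $f_e(B_i)$ are nonzero, and $\chi_M\le2$.

By (9), $F_e$ is a sum of martingale differences, the $M$-th of which has square $O(\zeta_{M,e}+\chi_M)$. Burkholder's inequality [4] says that the $2n$-th moment of such a sum is at most a constant, depending on $n$, times the $n$-th moment of the sum of squares. Hence $\mathbb EF_e^{2n}=O(\mathbb E(A_e^n+D^n))$.

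We bound $D$ by an argument in the style of Garsia [10]. Let
$$\Phi_M=\sum_U\varphi_Ub_U|f_e(B_U)|,$$
summed over the blocks present after merge $M$. This potential starts and ends at zero. By Lemma 6(a), it always lies in $[0,1]$. Equation (10) gives
$$\mathbb E[\chi_M\mid\text{past}]\le\mathbb E[\Phi_{M-1}-\Phi_M+\zeta_{M,e}\mid\text{past}].$$
Summing yields $\mathbb ED\le\mathbb EA_e$, which settles $n=1$.

For $n\ge2$, put $\psi_M=(D_{M-1}+2)^{n-1}$. These weights are nondecreasing and determined by the past, and $D_M^n-D_{M-1}^n\le n\psi_M\chi_M$. Summation by parts gives
$$\begin{aligned}\mathbb ED^n&\le n\,\mathbb E\sum_M\psi_M(\Phi_{M-1}-\Phi_M+\zeta_{M,e})\\&\le n\,\mathbb E\big[(D+2)^{n-1}-2^{n-1}+(D+2)^{n-1}A_e\big]\\&=O\big(\mathbb E[D+D^{n-1}+A_e+A_eD^{n-1}]\big).\end{aligned}$$
For any $\epsilon>0$, we have $D^{n-1}\le\epsilon D^n+O_\epsilon(D)$ and $A_eD^{n-1}\le\epsilon D^n+O_\epsilon(A_e^n)$. All variables are bounded, so a small $\epsilon$ lets us absorb the $D^n$ terms on the left. Thus $\mathbb ED^n=O(\mathbb E(A_e+A_e^n))$.

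*Third bound.* Only merges that straddle $e$ contribute to $A_e$, and they occur in cells containing both ends of $e$. Number these cells $t=0,1,\dots$ from the smallest. By Lemma 4, the $t$-th cell $P$ satisfies $\ell_e\le2^{1-t}\operatorname{diam}(P)$.

Give a merge of height $r$ in the $t$-th cell the weight
$$g_{M,e}=\lambda(r+1)^2(1+t/\lambda)^2.$$
By Lemma 6(a), the reciprocals of these weights, over merges straddling $e$, sum to at most 12. Hölder's inequality and $\zeta_{M,e}\le6$ give
$$A_e^n=O\Big(\sum_Mg_{M,e}^{\,n-1}\zeta_{M,e}\Big).$$

Now fix a merge $M$ of height $r$ in $P$, so that $t$ depends on $e$. We claim that
$$\sum_e\ell_e\,\zeta_{M,e}(1+t/\lambda)^{2n-2}=O(\zeta_M\operatorname{diam}(P)).$$
For the edges with $t\le2\lambda$, this follows from Lemma 7. Each of the fewer than $2k$ other edges contributes $O(2^{-t/2}\zeta_M\operatorname{diam}(P))$, and $2^{-t/2}\le1/(4k)$. This proves the claim.

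Using $\mathbb E\zeta_M\le5h_M$ and Lemma 6(b), we conclude that
$$\sum_e\ell_e\,\mathbb EA_e^n=O\Big(\lambda^{n-1}\,\Gamma\sum_{r\ge0}(r+1)^{2n-2}2^{-r}\Big)=O(\lambda^{n-1}\Gamma).\qquad∎$$

### 4.5 Approximation guarantees

*Proof of Theorem 1.* Write $\Gamma_a$ and $\hat\mu_a$ for the quantities above that belong to group $a$. Step 1 of FPR ensures (5) for every cell. Lemma 4 and (4) then give
$$\sum_aq_a\Gamma_a=O(Z\lambda\log\lambda).$$

Let $y$ again denote the initial vector. Every vertex of degree at least two in $T$ lies in $V^+$. At such a vertex, $\mu_a\ge y\ge1$ and $\hat\mu_a\ge Y\ge1$. So Lemma 3 applies to $\mu_a$ and $\hat\mu_a$. With Lemma 8, (4) and the triangle inequality for $W^{1/p}$, it gives
$$\mathbb E\sum_aq_aW(\nu_a,\hat\mu_a)=O\big(Z\lambda^{\max\{1,p/2\}}\log\lambda\big).$$

Move each point of $X_a$ to its site, and then follow an optimal plan from $q_a\nu_a$ to $q_a\hat\mu_a$. Since $\hat\mu_a\ge Y$, discarding the surplus gives the fractional assignment required by Lemma 1. It exists for every outcome of the rounding, and its cost is
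$$K_a=O\Big(\sum_{j\in X_a}\ell(j,\pi j)+q_aW(\nu_a,\hat\mu_a)\Big).$$

Finally, every site of $V^+$ is open, and $\Pr[Y_v=0]=(1-y_v)^+$. By (4), $\mathbb E\sum_jd(j,\operatorname{supp}Y)^p=O(Z)$. Lemma 1 and $Z\le2\,\mathrm{OPT}_p^p$ complete the proof. ∎

*Proof of Proposition 1.* Try the pairwise distances $R$, including zero, in increasing order. Join two points if their distance is at most $R$.

For each connected component and each $t\in\{1,\dots,k\}$, test the feasibility of (2) on that component. Use $t$ centers and the original quotas, and replace the budget by the condition $x_{ij}=0$ for $d(i,j)>R$. By dynamic programming, choose one feasible $t$ per component so that the total is $k$. This succeeds at $R=\mathrm{OPT}_\infty$, so the first success has $R\le\mathrm{OPT}_\infty$.

In each component, start with any point as the root site. While possible, add a site at hop distance exactly three from the current set of sites, and make a nearest site in hop distance its parent. Every point ends within two hops of a site. The closed neighborhoods of the sites are disjoint, and each has $z$-mass at least one.

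Send the $z$-mass of each such neighborhood to its site, and send all other $z$-mass to sites within two hops. Process the non-root sites from the leaves upward. Each passes the fractional part of its total to its parent, taking it from mass that originated in its own neighborhood. Every site now holds an integer $Y_v\ge1$, and no mass has moved farther than $4R$.

Let the assignments $x_{ij}$ follow the mass $z_i$ proportionally. Each site $v$ then receives at least $q_aY_v$ of group $a$ from within distance $5R$. Discard the surplus and apply Lemma 1. ∎

## 5 DISCUSSION

Exact τ-ratio fairness admits an $L_p$ ratio that is independent of the number of groups and sublogarithmic in $k$, for every fixed $p>1$. FPR relies on the ellipsoid method, so it is much slower than the round-robin procedure of [11], and we have not tested it experimentally.

The factor $\log\log k$ comes only from (1). Hajiaghayi [12] gives spanning trees of logarithmic stretch, and the factor would disappear if those trees carry a hierarchy as in Lemma 4. We have not established this. We also do not obtain a constant ratio for finite $p$ with arbitrarily many groups, or a sublogarithmic ratio for $p=1$.
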